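\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{step}{Step}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{Short Proofs for Optimal Large-Contest Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Valvassori Bolg\`e showed that aggregate effort in a large contest is maximized by a performance threshold, with a lottery above it when noise is small. The agents are identical, the noise density is smooth and strictly log-concave, and cost is strictly convex with non-decreasing elasticity of marginal cost. We give a short proof that treats both noise regimes at once and needs no second-order condition. It compares the growth rate of the winning probability with that of cost plus rent. We also give elementary proofs of his two theorems on two-step rules, one for extreme points and one for identical agents with observable effort. Two clauses of the original statements fail: uniqueness of the optimal rule under small noise, and the converse of the extreme-point theorem in dimension above one. We give counterexamples and prove corrected versions.
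\end{abstract}

\maketitle

\section{Introduction}

Grant competitions and university admissions divide a fixed supply of prizes among very many applicants. A continuum of agents is a convenient model for such contests.\footnote{See \cite{OS16}, \cite{MTV22} and \cite{AC24}.} Within this model, Valvassori Bolg\`e \cite{VB26} asks how the probability of winning should depend on performance, and reaches two conclusions. First, two steps suffice for a wide class of objectives, when the effort distribution is exogenous or when identical agents choose an observable effort (his Theorems 2 and 5). Second, with identical agents and noisy performance, a designer who values aggregate effort should use a single threshold, and should randomize above it if the noise is small (his Theorem 8). The second conclusion assumes a smooth, strictly log-concave noise density and a strictly convex cost whose marginal cost has non-decreasing elasticity.

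In this paper, we give shorter proofs of these three theorems. Our main target is the last one, whose original proof rests on four lemmas. That proof introduces a rent floor for each winning probability, differentiates it, and shows by a continuation argument that it increases once it is non-negative. It then verifies a second-order condition in each regime, using an auxiliary contest for the lottery, and passes from local to global optimality by studying the shape of the payoff.

We replace these steps with one observation: as a function of log effort, \emph{cost plus any non-negative rent is log-convex}. At a best response, cost plus rent is tangent to the expected prize. The upper bound on effort then follows from a single chain of inequalities between growth rates. Under a threshold lottery the expected prize is log-concave, so the same tangency also excludes every deviation.

The two-step theorems need no general theory of extreme points. For the first, we perturb a rule by a cubic polynomial in its own values. For the second, we optimize over four real parameters and integrate one inequality.

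Two clauses in \cite{VB26} go beyond the proofs given there, and both are false as printed. In dimension two, a two-step rule need not be extreme (Example \ref{ex:dim}). Under small noise, the optimal rule need not be unique (Example \ref{ex:normal}). We prove the former clause in dimension one, and the latter among one-step rules. The rest of the three theorems is proved in full.

Sections \ref{sec:extreme}--\ref{sec:incomplete} state the results and can be read independently. Section \ref{sec:conclusion} contains closing remarks, and the proofs are in Appendix \ref{app}.

\subsection*{Related Literature}
The closest work is \cite{VB26}, which contains the only earlier proofs of Theorems \ref{thm:complete} and \ref{thm:main} known to us. From it we keep the description of equilibria by their rent, the use of Jensen's inequality, the bound on the slope of the winning probability, and the candidate optimal rules. Log-convexity of the cost itself also appears there, as a tool for signing the derivative of the rent floor. Our contribution is to add the rent to the cost and to compare growth rates directly.

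The noisy model is due to Morgan, Tumlinson and V\'ardy \cite{MTV22}, who show that more accurate ranking can lower output. The insights behind the four lemmas of \cite{VB26} are credited there to them. Azrieli and Chambers \cite{AC24} obtain the equilibrium effort under a deterministic threshold, and Drugov, Ryvkin and Zhang \cite{DRZ24} optimize the threshold in finite tournaments. Both do so under conditions that make payoffs concave in effort. We derive the slope bound by the argument of Neyman and Pearson \cite{NP33}; similar likelihood-ratio reasoning is familiar from contracting under limited liability \cite{Inn90}. The passage of log-concavity and log-convexity from a function to its tail integrals is also standard; see \cite{BB05}.

Choquet \cite{Cho54} identified the extreme monotone functions. Yang and Yang \cite[Theorem 1]{YY25} showed that, on a cube with Lebesgue measure, $m$ linear constraints lead to mixtures of $m+1$ nested up-sets. The proof in \cite{VB26} combines Choquet's result, their nesting representation, and the theorem of Dubins and Winkler \cite{Dub62,Win88}. We use none of these. Our cubic adapts the folklore perturbation $q\pm q(1-q)$ to a budget constraint, and our compactness argument is a condensed form of the one in \cite{VB26}. The two-point averaging behind Theorem \ref{thm:complete} is borrowed from the usual proof of Skorokhod's embedding theorem; see \cite{Dur19}.

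\section{Extreme Points}\label{sec:extreme}

Throughout, $k\in(0,1)$ is the mass of prizes, and $\Delta(\X)$ is the set of Borel probability measures on $\X$. In this section, $\X\subset\R^d$ is nonempty, compact and ordered coordinatewise. An \emph{up-set} is a subset of $\X$ whose indicator is non-decreasing.

For $\mu\in\Delta(\X)$, let $\F^*_\mu$ consist of the non-decreasing Borel functions $q:\X\to[0,1]$ with $\int q\,d\mu=k$. As in \cite{VB26}, functions that agree $\mu$-a.e.\ are identified. An allocation rule selects one such function $q(\cdot,\mu)$ for each $\mu$, so the set of rules is
\[
\F^*=\prod_{\mu}\F^*_\mu\ \subset\ \prod_\mu L^1(\mu).
\]

\begin{theorem}[cf.\ {\cite[Theorem 2]{VB26}}]\label{thm:extreme}
The set $\F^*$ is convex and weakly compact. If $q$ is an extreme point of $\F^*$, then for each $\mu$ there are $\lambda\in[0,1]$ and Borel up-sets $A_1\subseteq A_2$ such that
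\begin{equation}\label{eq:twostep}
q(\cdot,\mu)=\lambda\I_{A_1}+(1-\lambda)\I_{A_2}\qquad\mu\text{-a.e.}
\end{equation}
If $d=1$, then conversely every $q\in\F^*$ of this form is extreme.
\end{theorem}

The proof finds the three possible values of an extreme rule as the roots of a cubic. The converse is stated in \cite{VB26} for every $d$, but it needs a restriction.

\begin{example}\label{ex:dim}
Let $\X=\{(1,0),(0,1)\}$ and $k=1/2$. The rule $q\equiv\frac12\I_\emptyset+\frac12\I_\X$ has the form \eqref{eq:twostep}. At the uniform measure $\mu$, it is the average of the two coordinate functions, which are distinct members of $\F^*_\mu$. Hence it is not extreme.
\end{example}

\section{Large Contests with Complete Information}\label{sec:complete}

A unit mass of identical agents compete for prizes worth $V>0$ each. Effort is observable and lies in $\X=[\underline x,\overline x]$. Its cost $c$ is continuous and non-decreasing, with $c(\underline x)=0$.\footnote{The proof in \cite{VB26} uses these properties implicitly. Convexity, which is assumed there, is not needed.} Rules are as in Section \ref{sec:extreme}, but are now specified at every effort, since deviations matter. A distribution $\mu$ is an \emph{equilibrium} of $q$ if $\mu$-almost every effort maximizes $Vq(\cdot,\mu)-c$. Given $\Phi:[0,1]\times\X\to\R$, let $\Pi^*$ be the supremum of
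\[
\Pi(q,\mu)=\int\Phi(q(x,\mu),x)\,d\mu(x)
\]
over all rules and their equilibria.

An agent with effort $x$ earns the rent $W$ when she wins with probability $g_W(x):=(c(x)+W)/V$. Put $\X_W:=\{x\in\X:g_W(x)\le1\}$. The \emph{dual problem} of \cite{VB26} is to maximize $J(W,\mu):=\int\Phi(g_W(x),x)\,d\mu(x)$ over
\[
\mathcal D:=\Big\{(W,\mu)\in[0,V]\times\Delta(\X):\ \mu(\X_W)=1,\ \int g_W\,d\mu=k\Big\}.
\]

\begin{theorem}[{\cite[Theorem 5]{VB26}}]\label{thm:complete}
Let $\Phi$ be continuous. Then $\Pi^*=\max_{\mathcal D}J$. This value is attained by a rule $q^*$ and an equilibrium $\mu^*$ such that, for some $W^*\in[0,kV]$, $y_1\le y_2$ in $\X_{W^*}$ and $\lambda\in[0,1]$,
\begin{enumerate}
\item[(i)] $\mu^*=\lambda\delta_{y_1}+(1-\lambda)\delta_{y_2}$;
\item[(ii)] $q^*(\cdot,\mu^*)=g_{W^*}(y_1)\,\I_{[y_1,y_2)}+g_{W^*}(y_2)\,\I_{[y_2,\overline x]}$;
\item[(iii)] all agents earn $W^*$.
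\end{enumerate}
\end{theorem}

Two efforts suffice because, at a fixed rent, any distribution that meets the budget is an average of distributions on at most two points that also meet it.

\section{Large Contests with Incomplete Information}\label{sec:incomplete}

A unit mass of identical agents again compete for a mass $k$ of prizes worth $V>0$. Each chooses $x\in[-\infty,\infty)$, exerts effort $e^x$, and pays $c(x):=C(e^x)$. The choice $x=-\infty$ means dropping out. The designer sees only the performance $x+\epsilon$, where the noise $\epsilon$ has density $f$ and survival function $\bar F$.

\begin{assumption}\label{ass:cost}
$C$ is continuous on $[0,\infty)$ with $C(0)=0$. On $(0,\infty)$ it is twice continuously differentiable, $C'>0$, $C''>0$, and $\eta(s):=sC''(s)/C'(s)$ is non-decreasing.
\end{assumption}

\begin{assumption}\label{ass:noise}
$f$ is positive, continuously differentiable and strictly log-concave on $\R$.
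\end{assumption}

These are the hypotheses of \cite{VB26}.\footnote{There $f$ is called ``strictly increasing''. No density on $\R$ has this property, and we read it as ``strictly positive''.} Under Assumption \ref{ass:cost}, both $c(x)$ and $c'(x)=e^xC'(e^x)$ increase strictly and continuously from $0$ to $\infty$.

\subsubsection*{Allocation Rules}
A rule is a non-decreasing function $g:\R\to[0,1]$ of performance. Rules that agree Lebesgue-a.e.\ are identified. The winning probability and the payoff are
\[
P_g(x):=\int g(x+e)f(e)\,de,\qquad U_g(x):=VP_g(x)-c(x),
\]
with $P_g(-\infty)=U_g(-\infty)=0$.

\subsubsection*{Equilibrium}
A pair $(g,\mu)$ is an \emph{equilibrium} if $\mu$-almost every $x$ maximizes $U_g$ on $[-\infty,\infty)$ and $\int P_g\,d\mu=k$. It is \emph{optimal} if it maximizes aggregate effort $O(\mu):=\int e^x\,d\mu$ among all equilibria. Define $z$, $x(k)$, $x^o$ and $\Lambda(k)$ by
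\[
\bar F(z)=k,\qquad c'(x(k))=Vf(z),\qquad c(x^o)=kV,\qquad \Lambda(k)=kV-c(x(k)).
\]
Thus $x(k)$ solves the first-order condition when the best performers win, and $\Lambda(k)$ is the resulting payoff. The first-best level $x^o$ leaves no rent.

\begin{theorem}[cf.\ {\cite[Theorem 8]{VB26}}]\label{thm:main}
Under Assumptions \ref{ass:cost} and \ref{ass:noise}, the following hold.
\begin{enumerate}
\item[(i)] Every equilibrium satisfies $O(\mu)\le\min\{C^{-1}(kV),e^{x(k)}\}$.
\item[(ii)] If $\Lambda(k)\ge0$, then $e^{x(k)}\le C^{-1}(kV)$. The pair
\[
g^*=\I_{[x(k)+z,\infty)},\qquad\mu^*=\delta_{x(k)}
\]
is an equilibrium that attains the bound, and it is the only optimal pair.
\item[(iii)] If $\Lambda(k)<0$, then $C^{-1}(kV)<e^{x(k)}$. There is exactly one $(\alpha,t)\in(0,1]\times\R$ for which
\[
g^*=\alpha\I_{[t,\infty)},\qquad\mu^*=\delta_{x^o}
\]
is an equilibrium. It has $\alpha<1$ and attains the bound. Every optimal pair has effort distribution $\delta_{x^o}$.
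\end{enumerate}
In both cases, $\mu^*$ is the only distribution that forms an equilibrium with $g^*$.
\end{theorem}

To see the idea, take an equilibrium with rent $W$. Some agent wins with probability at least $k$. At her effort, $VP_g$ touches $c+W$, so the two have the same logarithmic derivative. That of $VP_g$ is at most the hazard rate $f(z)/k$. That of $c+W$ can only fall when we move down to the effort whose cost is the population average, and there $c+W=kV$. Marginal cost at this effort is therefore at most $Vf(z)$.

The dependence on the scale of the noise can be read off the theorem.

\begin{corollary}[{\cite[Corollary 1]{VB26}}]\label{cor:sigma}
Let Assumption \ref{ass:cost} hold, and let $\epsilon=\sigma\tilde\epsilon$, where $\sigma>0$ and the density $\tilde f$ of $\tilde\epsilon$ satisfies Assumption \ref{ass:noise}. Put $\underline\sigma:=V\tilde f(\tilde z)/c'(x^o)$, where $\Pr(\tilde\epsilon\ge\tilde z)=k$. A deterministic threshold is optimal exactly when $\sigma\ge\underline\sigma$, and a threshold lottery with $\alpha<1$ exactly when $\sigma<\underline\sigma$. Maximal effort is non-increasing in $\sigma$, and is first best exactly when $\sigma\le\underline\sigma$.
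\end{corollary}

\begin{proof}
Since $f(z)=\tilde f(\tilde z)/\sigma$, we have $c'(x(k))=(\underline\sigma/\sigma)\,c'(x^o)$. Apply Theorem \ref{thm:main}.
\end{proof}

In case (iii), \cite{VB26} asserts uniqueness of the pair and proves uniqueness of the effort distribution. The stronger assertion fails, because the designer can supply the missing noise herself.

\begin{example}\label{ex:normal}
Let $\tilde\epsilon$ be standard normal, with distribution function $N$. At noise level $\underline\sigma$, some deterministic threshold $t$ implements $\delta_{x^o}$, with winning probability $N((x-t)/\underline\sigma)$. At any level $\sigma<\underline\sigma$, the rule
\[
g(y)=N\Big((y-t)\big/\sqrt{\underline\sigma^2-\sigma^2}\Big)
\]
gives the same winning probability at every $x$, since variances of independent normal variables add. So $(g,\delta_{x^o})$ is optimal, although $g$ is not a step function.
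\end{example}

\section{Conclusion}\label{sec:conclusion}

The bound on aggregate effort and its attainment come from the same two facts: the hazard rate of the noise increases, and the growth rate of cost plus rent does not decrease. The proof never uses monotonicity of $g$. Under Assumptions \ref{ass:cost} and \ref{ass:noise}, Theorem \ref{thm:main} therefore also holds when every Borel rule $g:\R\to[0,1]$ is allowed. The proof does use that all agents earn the same rent, and it does not cover heterogeneous costs.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:extreme}}
\begin{proof}
Convexity is clear. A point of a product is extreme if and only if each coordinate is, so in the first two steps we fix $\mu$ and work in $\F^*_\mu$.

\setcounter{step}{0}
\begin{step}Extreme points have the form \eqref{eq:twostep}.\end{step}
Let $q$ be extreme. The integral $\int q(1-q)(q-a)\,d\mu$ is affine in $a$, non-negative at $a=0$ and non-positive at $a=1$. Choose $a\in[0,1]$ at which it vanishes, and put $p(u):=u(1-u)(u-a)$. For $u\in[0,1]$,
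\[
p'(u)=(1-a)\,u(2-3u)+a\,(1-u)(3u-1)\in[-1,\tfrac13].
\]
Both maps $u\mapsto u\pm p(u)$ are therefore non-decreasing on $[0,1]$, and they fix $0$ and $1$. Hence $q\pm p(q)\in\F^*_\mu$, and extremality gives $p(q)=0$ a.e. So $q\in\{0,a,1\}$ a.e., that is,
\[
q=(1-a)\I_{\{q=1\}}+a\I_{\{q>0\}}\qquad\mu\text{-a.e.}
\]
The two sets are nested Borel up-sets.

\begin{step}The converse for $d=1$.\end{step}
Let $q$ have the form \eqref{eq:twostep}, let $q\pm\psi\in\F^*_\mu$, and discard a null set. Outside $A_2\setminus A_1$ we have $q\in\{0,1\}$, so $\psi=0$. On $A_2\setminus A_1$ the function $q$ is constant, so both $\psi$ and $-\psi$ are non-decreasing. As the order is total, $\psi$ is constant there. Now $\int\psi\,d\mu=0$ gives $\psi=0$ a.e.

\begin{step}Compactness.\end{step}
The set $\F^*_\mu$ is convex and bounded in the Hilbert space $L^2(\mu)$. It is also closed: a convergent sequence has an a.e.\ convergent subsequence, whose pointwise upper limit is non-decreasing, Borel and $[0,1]$-valued, with integral $k$. So $\F^*_\mu$ is weakly compact in $L^2(\mu)$, and hence in $L^1(\mu)$. A continuous linear functional on $\prod_\mu L^1(\mu)$ involves only finitely many coordinates, so the weak topology of this space is the product of the weak topologies. Tychonoff's theorem completes the proof.
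\end{proof}

\subsection{Proof of Theorem \ref{thm:complete}}
\begin{proof}
Let $K$ be the set of $(W,y_1,y_2,\lambda)\in[0,V]\times\X^2\times[0,1]$ with
\[
y_1\le y_2,\qquad g_W(y_2)\le1,\qquad\lambda g_W(y_1)+(1-\lambda)g_W(y_2)=k.
\]
It is compact and contains $(kV,\underline x,\underline x,1)$. The continuous function $J(W,\lambda\delta_{y_1}+(1-\lambda)\delta_{y_2})$ thus has a maximum $M$ on $K$, at a point $(W^*,y_1,y_2,\lambda)$. Since $c\ge0$, we have $W^*\le kV$.

\setcounter{step}{0}
\begin{step}$\max_{\mathcal D}J=M$.\end{step}
Fix $(W,\mu)\in\mathcal D$. On $\X_W$, put $\beta:=g_W-k$ and $r(x):=\Phi(g_W(x),x)-M$. We must show $\int r\,d\mu\le0$. If $\beta(x)\le0<\beta(y)$, then weights on $x$ and $y$ proportional to $\beta(y)$ and $-\beta(x)$ define a point of $K$. Hence
\[
\beta(y)r(x)-\beta(x)r(y)\le0.
\]
Integrating over all such pairs against $\mu\otimes\mu$ gives $m\int r\,d\mu\le0$, where
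\[
m:=\int_{\{\beta>0\}}\beta\,d\mu=-\int_{\{\beta\le0\}}\beta\,d\mu.
\]
This settles the case $m>0$. If $m=0$, then almost every $x$ has $\beta(x)=0$, so $(W,x,x,1)\in K$ and $r(x)\le0$.

\begin{step}$\Pi^*=M$, and the value is attained.\end{step}
Let $\mu$ be an equilibrium of $q$, with maximal payoff $W$. Then $W\in[0,V]$, as $\underline x$ is free, and $q(\cdot,\mu)=g_W$ holds $\mu$-a.e. So $(W,\mu)\in\mathcal D$ and $\Pi(q,\mu)=J(W,\mu)\le M$.

Conversely, define $\mu^*$ and $q^*(\cdot,\mu^*)$ by (i) and (ii), and set $q^*(\cdot,\nu)\equiv k$ for $\nu\ne\mu^*$. This is an allocation rule, and $q^*(\cdot,\mu^*)\le g_{W^*}$ with equality at $y_1$ and $y_2$. These two efforts earn $W^*$, and no effort earns more. Hence $\mu^*$ is an equilibrium, (iii) holds, and $\Pi(q^*,\mu^*)=M$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Put $x^*:=\min\{x(k),x^o\}$. The bound in (i) is $e^{x^*}$, and $\Lambda(k)\ge0$ is equivalent to $x(k)\le x^o$. This gives the comparisons that open (ii) and (iii).

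\setcounter{step}{0}
\begin{step}Growth rates.\end{step}
Let $h:=f/\bar F$ and, for $w\ge0$, let $\rho_w:=c'/(c+w)$. Then
\[
\frac1{h(u)}=\int_0^\infty\frac{f(u+s)}{f(u)}\,ds,\qquad
\frac1{\rho_w(x)}=\int_0^\infty\frac{c'(x-s)}{c'(x)}\,ds+\frac{w}{c'(x)}.
\]
The first integrand is strictly decreasing in $u$, because $\log f$ is strictly concave. The second is non-increasing in $x$, because $(\log c')'(x)=1+\eta(e^x)$ is non-decreasing. The term $w/c'$ is non-increasing too. Hence \emph{$h$ is strictly increasing and $\rho_w$ is non-decreasing}.

The density $f$ is unimodal, so it vanishes at $\pm\infty$ and $f'$ is integrable. Consequently $h(-\infty)=0$, and we may differentiate $P_g(x)=\int g(y)f(y-x)\,dy$ to get $P_g'(x)=\int g(x+e)\ell(e)f(e)\,de$, where $\ell:=-f'/f$ is strictly increasing. Whenever $P_g(x)=\bar F(u)$, it follows that
\begin{equation}\label{eq:NP}
f(u)-P_g'(x)=\int\big(\I_{[u,\infty)}(e)-g(x+e)\big)\big(\ell(e)-\ell(u)\big)f(e)\,de\ \ge\ 0,
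\end{equation}
since the two brackets never have opposite signs. Equality forces $g=\I_{[x+u,\infty)}$ a.e.

\begin{step}The upper bound.\end{step}
Let $(g,\mu)$ be an equilibrium and $W:=\max U_g\ge U_g(-\infty)=0$. At every best response, $VP_g=c+W$. Integrating gives $\int c\,d\mu=kV-W$, which is positive because the budget prevents everyone from dropping out. Define $a\in\R$ by
\[
c(a)=\int c\,d\mu=kV-W.
\]
Then $a\le x^o$. By Jensen's inequality for the strictly convex function $C$, we have $O(\mu)\le e^a$, with equality only if $\mu=\delta_a$.

By the budget, some best response $b\in\R$ has $P_g(b)\ge k$. Then $c(b)\ge kV-W$, so $b\ge a$. The first-order condition $VP_g'(b)=c'(b)>0$ rules out $P_g(b)=1$, so $P_g(b)=\bar F(u)$ for some $u\le z$. Step 1 now gives
\begin{equation}\label{eq:chain}
\frac{c'(a)}{kV}=\rho_W(a)\le\rho_W(b)=\frac{P_g'(b)}{P_g(b)}\le h(u)\le h(z)=\frac{c'(x(k))}{kV}.
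\end{equation}
Hence $a\le x(k)$, and $O(\mu)\le e^a\le e^{x^*}$. This is (i).

\begin{step}Attainment.\end{step}
Put $w:=kV-c(x^*)\ge0$. Since $0<\rho_w(x^*)=c'(x^*)/(kV)\le h(z)$, there is a unique $u^*\le z$ with $h(u^*)=\rho_w(x^*)$. Set
\[
t:=x^*+u^*,\qquad\alpha:=k/\bar F(u^*),\qquad g^*:=\alpha\I_{[t,\infty)}.
\]
In case (ii), $u^*=z$ and $\alpha=1$. In case (iii), $u^*<z$ and $\alpha<1$. In either case $P_{g^*}(x)=\alpha\bar F(t-x)$ and $P_{g^*}(x^*)=k$. On $\R$, we have
\[
\frac{d}{dx}\log\frac{VP_{g^*}(x)}{c(x)+w}=h(t-x)-\rho_w(x).
\]
The right side is strictly decreasing and vanishes at $x^*$. So the ratio $VP_{g^*}/(c+w)$ has its unique maximum at $x^*$, where it equals $1$. In other words, $x^*$ earns $w$ and every other finite $x$ earns less. Dropping out earns $0\le w$. Thus $(g^*,\delta_{x^*})$ is an equilibrium and attains the bound.

\begin{step}Uniqueness.\end{step}
Any equilibrium distribution under $g^*$ is carried by $\{-\infty,x^*\}$, and the budget forces it to be $\delta_{x^*}$.

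Let $(g,\mu)$ be any optimal pair. Then $O(\mu)=e^a=e^{x^*}$ in Step 2, so $\mu=\delta_{x^*}$, and we may take $b=x^*$ and $u=z$. In case (ii) the two ends of \eqref{eq:chain} coincide. Equality then holds in \eqref{eq:NP}, and $g=g^*$. In case (iii), suppose $g=\alpha'\I_{[t',\infty)}$. The first-order condition and the budget give $h(t'-x^*)=c'(x^*)/(kV)=h(u^*)$. So $t'=t$, and the budget gives $\alpha'=\alpha$.
\end{proof}

\end{document}
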